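\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\BB}{\mathbb B}
\newcommand{\K}{K_{kc}(\mathbb R^d)}
\newcommand{\KR}[1]{K_{kc}^{#1}(\mathbb R^d)}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\co}{co}
\allowdisplaybreaks

\begin{document}

\title[]{The metrics under which the Aumann expectation is a Fr\'echet mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kurisu, Okamoto and Otsu showed that the Aumann expectation of a bounded random convex set is its Fr\'echet mean under the $L^2$ distance between support functions. We determine all continuous rotation invariant metrics with this property. They arise by giving the spherical harmonics of degree $k$ a weight $a_k>0$, subject to the single condition $\sum_k a_kk^{-4}<\infty$. For each of them the equivalence holds for all integrably bounded random convex sets, conditionally as well as unconditionally. The proof rests on a sharp estimate: in every dimension, the harmonic component of degree $k$ of a support function has $L^2$ norm $O(k^{-2})$. As a consequence, a continuous metric on convex sets in $\R^d$ can both reproduce the Aumann expectation and dominate the Hausdorff metric if and only if $d\le3$.
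\end{abstract}

\maketitle

\section{Introduction}

In many partially identified econometric models, the identified set is the \cite{Au65} expectation of a set-valued random variable (SVRV); see \cite{BeMo08}, and \cite{Mo05} for the underlying theory. This expectation is built from Minkowski addition, and no distance enters its definition.

Metric statistics starts from a distance instead. Its basic notion is the \cite{Fr48} mean, on which regression methods such as that of \cite{PeMu19} are based. \cite{KOO25} connect the two approaches. Their main result (Proposition 2.2 there) states that, for a convex SVRV contained in a fixed ball, the Aumann expectation and its conditional version are Fr\'echet means under $d_{kc}$, the $L^2$ distance between support functions. However, $d_{kc}$ controls the Hausdorff metric $d_H$ only through $d_H\lesssim d_{kc}^{2/(d+1)}$ \citep{Vi85}. One would therefore like to know which other metrics have the same property, and how strong they can be.

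Two lines of earlier work bear on this question. Sufficient conditions were found in the study of random fuzzy sets, by \cite{Ko97} for the $L^2$ distance, by \cite{KoNa02} for distances given by positive definite kernels, and by \cite{Si16} for distances that weight location and shape separately. In the opposite direction, losses whose expectation is minimized at the mean are Bregman divergences under suitable regularity \citep{BaGuWa05,AbFr12}, and symmetric Bregman divergences are quadratic \citep{BoNiNo10}; see \cite{He25} and \cite{TsNi26} for recent versions. These results reduce the question to one about quadratic forms. They do not say which quadratic forms are finite and continuous on the space of convex sets, and that depends on the fine regularity of support functions.

Our first contribution is a complete answer for rotation invariant metrics. The continuous ones that reproduce the Aumann expectation are exactly
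\[
\rho^2(A,B)=\sum_{k\ge0}a_k\|\pi_k(s_A-s_B)\|_2^2,\qquad a_k>0,\qquad \sum_{k\ge1}a_kk^{-4}<\infty,
\]
where $s_A$ is the support function of $A$ and $\pi_k$ projects onto spherical harmonics of degree $k$. The metric $d_{kc}$ is the case $a_k\equiv1$. The main difficulty is the sharp bound $\|\pi_ks_A\|_2=O(k^{-2})$, which to our knowledge is new for $d\ge3$. The closest result we know is the theorem of \cite{BHI03} on spherical averages of the Fourier transform of the indicator function of a convex set. Our second contribution concerns all continuous metrics that reproduce the Aumann expectation, invariant or not. We find exactly which exponents $\alpha$ are possible in an inequality $\rho\gtrsim d_H^\alpha$. For $d\le3$ one can take $\alpha=1$, and global Fr\'echet regression under such a metric converges at the parametric rate in Hausdorff distance.

Section \ref{sec:main} states the classification, and Section \ref{sec:stat} gives its consequences for metric statistics. Proofs are in Appendix \ref{app:A}, and two auxiliary estimates are in Appendix \ref{app:B}.

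\section{Main result}\label{sec:main}

Section \ref{sub:setup} defines the metrics to be classified. The two ingredients are an estimate for support functions (Section \ref{sub:supp}) and a linear embedding (Section \ref{sub:embed}). They are combined in Section \ref{sub:class}.

\subsection{Setup and admissible metrics}\label{sub:setup}

Throughout, $d\ge2$ and the probability space is complete and nonatomic. We write $\K$ for the nonempty compact convex subsets of $\R^d$. For $A\in\K$ put $\|A\|=\max_{a\in A}|a|$ and $s_A(p)=\max_{a\in A}p\cdot a$, $p\in\Sp^{d-1}$. Then $d_H(A,B)=\|s_A-s_B\|_\infty$, and $\KR{R}=\{A:\|A\|\le R\}$ is compact under $d_H$.

All SVRVs take values in $\K$. An SVRV $F$ is integrably bounded if $\E\|F\|<\infty$. Its Aumann expectation $\E[F]$ is the set of means of its integrable selections, and has support function $\E[s_F]$. Likewise, for a random vector $X$, the conditional Aumann expectation $\E[F|X]$ has support function $\E[s_F|X]$ \citep[Section 2.1]{Mo05}.

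We call a metric $\rho$ on $\K$ \emph{admissible} if
\begin{itemize}
\item[(a)] $\rho$ is continuous with respect to $d_H$, and
\item[(b)] $\E[F]$ minimizes $\nu\mapsto\E[\rho^2(\nu,F)]$ over $\K$ whenever $F$ takes finitely many values.
\end{itemize}
By compactness, (a) says that $\rho$ induces the Hausdorff topology on each $\KR{R}$. We call $\rho$ rotation invariant if $\rho(\vartheta A,\vartheta B)=\rho(A,B)$ for all $\vartheta\in SO(d)$.

\subsection{Support function and spherical harmonics}\label{sub:supp}

Let $\mathcal Y_k$ be the space of real spherical harmonics of degree $k$, and let $\pi_k$ be the orthogonal projection of $L^2(\Sp^{d-1})$ onto it. Let $\BB$ be the closed unit ball and $e$ the first coordinate vector, and put $A_\tau=\co(\{e\}\cup\tau\BB)$.

\begin{proposition}\label{prp:spec}
There are constants $0<c_d<C_d<\infty$ with the following properties.
\begin{itemize}
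\item[(i)] $\|\pi_ks_A\|_2\le C_d\|A\|\,k^{-2}$ for all $A\in\K$ and $k\ge1$.
\item[(ii)] $\int_0^1\|\pi_ks_{A_\tau}\|_2^2\,d\tau\ge c_d\,k^{-4}$ for all $k\ge2$.
\end{itemize}
\end{proposition}

Part (i) is elementary in the plane. In higher dimensions, the facts that $s_A$ is Lipschitz and $\Delta s_A$ is a finite measure give $\sum_{k\le j<2k}\|\pi_js_A\|_2^2=O(k^{-3})$, and hence only $O(k^{-3/2})$ for a single degree. Part (i) says that no degree can take more than a fixed multiple of its equal share of this bound. Part (ii) shows that one family of sets attains the rate at all degrees simultaneously.

\subsection{Fr\'echet mean and linear embedding}\label{sub:embed}

To avoid assuming a second moment, we define the Fr\'echet mean $\E_\oplus[F]$ under $\rho$ as a minimizer over $\K$ of
\[
\mathcal Q(\nu)=\E\big[\rho^2(\nu,F)-\rho^2(\{0\},F)\big].
\]
This is the usual notion when $\E[\rho^2(\{0\},F)]<\infty$. The conditional Fr\'echet mean $\E_\oplus[F|X]$ is the Fr\'echet mean of a regular conditional distribution of $F$ given $X$. Let $\mathcal D=\{s_A-s_B:A,B\in\K\}$, which is a vector space.

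\begin{lemma}\label{lem:embed}
Let $\rho$ be a metric on $\K$ that is continuous with respect to $d_H$.
\begin{itemize}
\item[(i)] $\rho$ is admissible if and only if $\rho(A,B)=\|s_A-s_B\|_{\mathcal H}$ for an inner product norm $\|\cdot\|_{\mathcal H}$ on $\mathcal D$.
\item[(ii)] In that case $\mathcal Q(\nu)=\rho^2(\nu,\E[F])-\rho^2(\{0\},\E[F])$ for every integrably bounded $F$.
\end{itemize}
\end{lemma}

This lemma adapts the Bregman characterizations cited in the introduction, together with the embedding argument of \cite{KOO25}. We claim no novelty for it, and include a proof for completeness. We write $\mathcal H$ for the completion of $\mathcal D$.

\subsection{Classification of admissible metrics}\label{sub:class}

For a sequence $a=(a_k)_{k\ge0}$ of positive numbers, set
\begin{equation}\label{eq:da}
d_a(A,B)=\Big(\sum_{k\ge0}a_k\|\pi_k(s_A-s_B)\|_2^2\Big)^{1/2}.
\end{equation}
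The following is our main result.

\begin{proposition}\label{prp:main}\quad
\begin{itemize}
\item[(i)] The rotation invariant admissible metrics on $\K$ are exactly the functions $d_a$ with $a_k>0$ for all $k$ and
\begin{equation}\label{eq:sum}
\sum_{k\ge1}a_kk^{-4}<\infty.
\end{equation}
Different sequences give different metrics.
\item[(ii)] Under each of these metrics, every integrably bounded $F$ has a unique Fr\'echet mean, and $\E_\oplus[F]=\E[F]$.
\item[(iii)] For such $F$ and any $X$, almost surely the conditional Fr\'echet mean is unique and $\E_\oplus[F|X]=\E[F|X]$. Moreover, $\E_\oplus[\E_\oplus[F|X]]=\E_\oplus[F]$.
\end{itemize}
\end{proposition}

Taking $a_k\equiv1$ and $\|F\|\le R$ recovers the result of \cite{KOO25}. No monotonicity or regularity of the weights is required, and along a sparse sequence of degrees they may grow almost as fast as $k^4$. For comparison, consider a rotation invariant metric given by $\iint f(p)f(q)\,dK(p,q)$ with $f=s_A-s_B$ and a kernel $K$ of finite total variation. By the addition formula for spherical harmonics, its weights are bounded.

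\begin{remark}
Continuity cannot be dropped. For $d=2$, let $\ell(A)$ be the total mass of the atoms of the measure $s_A''+s_A$, and put $\rho^2(A,B)=d_{kc}^2(A,B)+(\ell(A)-\ell(B))^2$. Since $\ell$ is Minkowski linear, this rotation invariant metric satisfies (b). Let $F$ be a centered unit segment with uniform direction. Then $\E[F]$ is a disc of perimeter $2$, and $\mathcal Q(\nu)=d_{kc}^2(\nu,\E[F])+(\ell(\nu)-2)^2$ up to a constant. Regular polygons of perimeter $2$ approach the infimum, and no set attains it.
\end{remark}

The weights $a_k=(1+k)^{2\beta}$ define the Sobolev norm of order $\beta$, which gives the following special case.

\begin{corollary}\label{cor:sob}
$\|s_A-s_B\|_{H^\beta(\Sp^{d-1})}$ is an admissible metric if and only if $\beta<3/2$.
\end{corollary}

\section{Metric statistics under admissible metrics}\label{sec:stat}

All admissible metrics define the same mean, but error bounds in them carry different information. We first determine how much they can say about Hausdorff distance, and then turn to regression.

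\subsection{Control of the Hausdorff metric}

Rotation invariance is not assumed in the next statement.

\begin{proposition}\label{prp:haus}
Let $\alpha>0$. There exist an admissible metric $\rho$ and $c>0$ with $\rho\ge c\,d_H^\alpha$ on $\KR{1}$ if and only if
\[
\alpha\ge1\quad\text{and}\quad\alpha>\frac{d-2}{2}.
\]
When these conditions hold, $\rho$ can be taken to be a Sobolev metric.
\end{proposition}

The exponent $(d+1)/2$ of $d_{kc}$ is therefore never optimal. Since admissible metrics are homogeneous, an admissible metric with $\rho\ge d_H$ on all of $\K$ exists precisely when $d\le3$. (On the line, $d_{kc}$ itself has this property.)

\subsection{Global Fr\'echet regression}

Let $(F_i,X_i)_{i=1}^n$ be independent copies of $(F,X)$, where $\|F\|\le R$ and $X$ is bounded, with mean $\mu$ and invertible covariance matrix $\Sigma$. Put $w(x,z)=1+(x-\mu)'\Sigma^{-1}(z-\mu)$, and define $\hat w$ in the same way from the sample moments. Following \cite{PeMu19}, let $m_\oplus(x)$ and $\hat m_\oplus(x)$ minimize, respectively,
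\[
\E[w(x,X)\rho^2(\nu,F)]\quad\text{and}\quad\frac1n\sum_{i=1}^n\hat w(x,X_i)\rho^2(\nu,F_i)
\]
over $\nu\in\KR{R}$.

\begin{proposition}\label{prp:gfr}
For every $d$, every admissible $\rho$ and every $B_0>0$,
\[
\sup_{|x|\le B_0}\rho(\hat m_\oplus(x),m_\oplus(x))=O_p(n^{-1/2}).
\]
If $d\le3$ and $\rho$ is the Sobolev metric of order $\beta\in(1,3/2)$, the same rate holds in $d_H$.
\end{proposition}

\cite{KOO25} obtain the rate $n^{-2/(d+3)}$ in $d_{kc}$ for $d\in\{2,3,4\}$. The improvement to $n^{-1/2}$ uses only the standard fact that projections in Hilbert space are nonexpansive. The Hausdorff rate comes from the choice of metric, and it holds even when some weights are negative.

\appendix

\section{Proofs}\label{app:A}

We write $H[v]=\bar v'Hv$ for a real symmetric matrix $H$ and a complex vector $v$, and $H:H'=\operatorname{tr}(HH')$. For positive semidefinite $H$, define
\[
W_c(H)=\min\{H[e+z]:z\text{ real},\ |z|\le c\}.
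\]
Let $\mathcal C_T$ be the class of convex $1$-Lipschitz functions on $\R^m$ whose gradient is $T$-Lipschitz.

\subsection{Proof of Proposition \ref{prp:spec}}

\subsubsection{Proof of (i)}

We may assume that $\|A\|\le1$ and that $k$ is large. If $d=2$, then $s_A''+s_A$ is a nonnegative measure of mass at most $2\pi$, and the claim follows by taking Fourier coefficients. So let $m=d-1\ge2$. We must show that $|\int s_AY|\lesssim k^{-2}$ for $Y\in\mathcal Y_k$ with $\|Y\|_2=1$.

Steps 1 and 2 bound this integral by the integral of a wave $|u|$ against a nonnegative part of the Hessian of a convex function. Steps 3 to 5 estimate the integral of $|u|^2$ against such a weight when the Hessian is at most $T$, and save a power of $T$ over the trivial bound. Step 6 removes the restriction on the Hessian by Lemma \ref{lem:geom}.

A small number $\epsilon\le1/8$, depending only on $m$, is fixed in Step 3. Constants $C$ depend only on $m$, while those implied by $\lesssim$ may also depend on $\epsilon$. Let $\phi$ be the probability density proportional to $(1+|x|^2)^{-m}$ on $\R^m$, and let $\phi_r=r^{-m}\phi(\cdot/r)$. Then
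\begin{equation}\label{eq:phi}
\phi_r*\phi_{r'}\le C\phi_r\quad(r'\le r),\qquad \phi_r(x+y)\le C\phi_r(x)\quad(|y|\le r).
\end{equation}

\medskip\noindent\textbf{(Step 1) Localization.}
Use a finite partition of unity, rotations, and the chart $x\mapsto(x,1)/\sqrt{1+|x|^2}$. It then suffices to bound $\int_{\R^m}fU$, where $f(x)=\max_{a\in A}a\cdot(x,1)$ is convex and $1$-Lipschitz with $|f(0)|\le1$, and $U=\chi Y$ for a fixed $\chi\in C_c^\infty(B(0,\delta))$. For small $\delta<1/2$, the inverse metric tensor on $B(0,\delta)$ extends to a smooth symmetric matrix field $\gamma$ on $\R^m$, equal to $I$ outside a compact set, with $|\gamma-I|\le\epsilon/4$. Put $\mathcal L=\dv(\gamma\nabla\,\cdot)$ and $P=\mathcal L+k^2$. The equation $\Delta_{\Sp}Y=-k(k+d-2)Y$ gives
\[
\|U\|_2\lesssim1,\qquad\|\nabla U\|_2+\|PU\|_2\lesssim k.
\]

Suppose that $\big||\xi|/k-1\big|\ge\epsilon/2$. Then $q(x)=k(k+d-2)-\gamma(x)[\xi]$ satisfies $|q|\gtrsim(k+|\xi|)^2$. For $b\in C_c^\infty(B(0,\delta))$, test the equation for $Y$ against $e^{-ix\cdot\xi}b/q$. This gives $\widehat{bY}(\xi)=\widehat{b_1Y}(\xi)$, where $b_1$ and each of its derivatives are $O((k+|\xi|)^{-1})$. By iteration, $\widehat U$ and each of its derivatives are $O((k+|\xi|)^{-j})$ at these $\xi$, for every $j$.

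Choose finitely many smooth functions $\psi_i$, each supported within distance $\epsilon$ of a unit vector, with sum $1$ on $\{||\xi|-1|\le\epsilon/2\}$. By the previous paragraph, $U_0=U-\sum_i\psi_i(D/k)U$ satisfies $\int(1+|x|)|U_0|\lesssim k^{-2}$. It remains to show $|\int fu|\lesssim k^{-2}$ for one piece $u=\psi(D/k)U$. After a rotation of $\R^m$, this Schwartz function satisfies
\begin{equation}\label{eq:u}
\operatorname{supp}\hat u\subset\overline{B}(ke,\epsilon k),\qquad\|u\|_2\lesssim1,\qquad\|Pu\|_2\lesssim k,\qquad\int_{|x|>1}|u|\lesssim k^{-1}.
\end{equation}
For the third bound, write $Pu=\psi(D/k)PU+\dv[\gamma,\psi(D/k)]\nabla U$. The operator $\dv[\gamma,\psi(D/k)]$ has kernel $\dv_x\{(\gamma(x)-\gamma(y))k^m\check\psi(k(x-y))\}=O(\phi_{1/k}(x-y))$, so it is bounded on $L^2$ uniformly in $k$. The last bound follows from the rapid decay of $\check\psi$.

\medskip\noindent\textbf{(Step 2) Reduction to a nonnegative weight.}
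Fix a smooth $\tilde\psi$ supported in $B(e,1/4)$ and equal to $1$ on $\overline B(e,1/8)$. Define $K$ by $\widehat K(\xi)=\tilde\psi(-\xi/k)$, so that $\int fu=\int(f*K)u$. If $|v-e|\le1/2$, then $|v\cdot\xi|\ge k/8$ on the support of $\widehat K$. Hence $K=k^{-2}\partial_v^2K_v$ with $K_v$ a Schwartz function and $|K_v|\le C\phi_{1/k}$, uniformly in $v$. Since $\partial_v^2f$ is a nonnegative measure,
\[
|f*K|\le Ck^{-2}\,\partial_v^2(f*\phi_{1/k}).
\]
We minimize over $v$ at each point. The function $\tilde f=\frac12(f*\phi_{1/k}+\sqrt{1+|x|^2})$ is smooth and $1$-Lipschitz, with $0<D^2\tilde f\le CkI$. By \eqref{eq:u}, it now suffices to prove
\begin{equation}\label{eq:goal}
\int_{\BB}W_{1/2}(D^2\tilde f)\,|u|\lesssim1.
\end{equation}

\medskip\noindent\textbf{(Step 3) The current carried by $u$.}
Put
\[
r_0=(\epsilon k)^{-1},\qquad h=|u|^2*\phi_{r_0},\qquad Z=\gamma\nabla u/(ik).
\]
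The Fourier transform of $\tilde u=e^{-ikx_1}u$ is supported in $\overline B(0,1/r_0)$. The reproducing formula and the Cauchy--Schwarz inequality therefore give $r_0^{2j}|D^j\tilde u|^2\le Ch$ for $j\le2$. It follows that
\begin{equation}\label{eq:bern}
k^{-2j}|D^ju|^2\le Ch\quad(j=0,1,2),
\end{equation}
and that $|Z-ue|^2\le C\epsilon^2h$. By \eqref{eq:phi},
\begin{equation}\label{eq:Z}
|Z-ue|^2*\phi_r\le C_0\epsilon^2\,|u|^2*\phi_r\qquad(r\ge r_0),
\end{equation}
with $C_0$ depending only on $m$. Fix $\epsilon$ so that $C_0\epsilon^2\le\min(\epsilon_0^2,1/128)$, where $\epsilon_0$ is the constant of Lemma \ref{lem:geom}. Let $J=\re(\bar uZ)*\phi_{r_0}$. Using \eqref{eq:Z}, the Cauchy--Schwarz inequality and the identity $\dv\re(\bar uZ)=k^{-1}\im(\bar uPu)$, we obtain
\begin{equation}\label{eq:J}
|J-he|\le\epsilon_0h,\qquad\|\dv J\|_1\lesssim1.
\end{equation}

\medskip\noindent\textbf{(Step 4) A multiplier estimate.}
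Let $g\in\mathcal C_T$ and $\omega=W_{1/8}(D^2g)$, so that $0\le\omega\le T$. We show that
\begin{equation}\label{eq:mor}
\int\omega\,(|u|^2*\phi_r)\lesssim1+\frac{T}{(kr)^2}+\frac Tk\qquad(r_0\le r\le1).
\end{equation}
The argument is the convex multiplier method of \cite{Mor68}. Define
\[
b=k^{-2}\gamma[\nabla u]-|u|^2,\qquad S=\re(Z\otimes\bar Z)-\tfrac12b\gamma.
\]
Direct differentiation gives
\[
\dv S=k^{-2}\re(Pu\,\gamma\nabla\bar u)+O(|u|^2+k^{-2}|\nabla u|^2),\qquad
k^2b=\tfrac12\mathcal L|u|^2-\re(\bar uPu),
\]
where the error collects the terms in which $\gamma$ is differentiated. In particular $\|\dv S\|_1\lesssim1$. The function $G=g*\phi_r$ satisfies $|\nabla G|\le1$ and $|D^{2+j}G|\le CTr^{-j}$ for $j\le2$. Integration by parts therefore yields
\[
\int D^2G[Z]=\int S:D^2G+\frac12\int b\,\gamma:D^2G\lesssim1+\frac T{(kr)^2}+\frac Tk.
\]
For every positive semidefinite $H$ we have
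\[
H[Z]\ge W_{1/8}(H)\,(|u|^2-64|Z-ue|^2).
\]
Indeed, if the bracket is positive then $|\re(Z/u)-e|\le1/8$, and $H[Z]\ge|u|^2H[\re(Z/u)]$. Apply this with $H=D^2g(y)$ at the point $x$, and integrate against $\phi_r(x-y)\,dx\,dy$. By \eqref{eq:Z}, we get $\int D^2G[Z]\ge\frac12\int\omega\,(|u|^2*\phi_r)$, which proves \eqref{eq:mor}.

\medskip\noindent\textbf{(Step 5) A power saving.}
Let $\kappa$ be as in Lemma \ref{lem:frac}, and put $c=\kappa/(4m)$. We show that
\begin{equation}\label{eq:gain}
\int W_{1/8}(D^2g)\,h\lesssim T^{1-c}\qquad(g\in\mathcal C_T,\ 1\le T\le k^m).
\end{equation}
The left side equals $T\int\sigma|u|^2$, where $\sigma=T^{-1}\omega*\phi_{r_0}$ takes values in $[0,1]$. Put $N=T^{1/(2m)}$ and $\Gamma=N^{\kappa/2}$. Since $N^2\le\min(T,k)$, it follows from \eqref{eq:phi} and \eqref{eq:mor} that
\[
\int(\sigma*\phi_{sr_0})|u|^2\lesssim s^{-2}\qquad(1\le s\le N).
\]
Let $E$ be the set where $\sigma*\phi_{sr_0}>\Gamma/s$ for some dyadic $s\in[1,N]$. Markov's inequality gives
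\begin{equation}\label{eq:E}
\int_E|u|^2\lesssim\sum_{s}\frac{s}{\Gamma}\,s^{-2}\lesssim\Gamma^{-1}.
\end{equation}
Let $\sigma'=\sigma\one_{E^c}$. For $0<s\le N$, the mean of $\sigma'$ over any ball of radius $s/k$ is $\lesssim\Gamma/s$. For $s\le1$ this holds because $\sigma'\le1$. For $s>1$, either $\sigma'$ vanishes on the ball, or we apply the definition of $E$ at a point of the ball outside $E$, with the dyadic number in $(s/2,s]$.

Cover $\R^m$ by balls $B$ of radius $N/k$, with centers $x_B$, whose doubles have bounded overlap. Let $\chi_B$ be a standard cutoff, equal to $1$ on $B$ and supported in $2B$. By \eqref{eq:bern},
\[
\big|k^{-2}\gamma(x_B):D^2(\chi_Bu)+\chi_Bu\big|\lesssim\big(k^{-2}|Pu|+(N/k+1/N)\sqrt h\big)\one_{2B},
\]
and $N/k\le1/N$. By \eqref{eq:phi} we also have $\sup_{2B}h\lesssim k^m\int_{2B}h$. Hence $v(y)=(\chi_Bu)(x_B+\gamma(x_B)^{1/2}y/k)$ satisfies
\[
\big(\|v\|_\infty+\|v\|_2+N\|(\Delta+1)v\|_2\big)^2\lesssim k^m\int_{2B}(h+k^{-2}|Pu|^2).
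\]
In the variable $y$, the function $\sigma'\one_B$ satisfies the hypotheses of Lemma \ref{lem:frac}, with $2N$ in place of $N$ and a constant multiple of $\Gamma$ in place of $\Gamma$. Thus
\[
\int_B\sigma'|u|^2\lesssim\Gamma N^{-\kappa}\int_{2B}(h+k^{-2}|Pu|^2).
\]
Summing over $B$ and using \eqref{eq:u} and \eqref{eq:E}, we find $\int\sigma|u|^2\lesssim N^{-\kappa/2}=T^{-c}$. This is \eqref{eq:gain}.

\medskip\noindent\textbf{(Step 6) Conclusion.}
Let $\lambda\ge1$ be such that $\{h>\lambda^2\}$ is nonempty, and put $T=\lambda^{1+c/2}$. Since $h\lesssim k^m$, we have $T\le k^m$ for large $k$. Lemma \ref{lem:geom}, together with \eqref{eq:J} and \eqref{eq:gain}, gives
\[
\int_{\BB\cap\{h>\lambda^2\}}W_{1/2}(D^2\tilde f)\lesssim T^{-1}+\lambda^{-2}T^{1-c}\lesssim\lambda^{-1-c/2}.
\]
For $\lambda<1$ the left side is at most $\int_\BB\partial_1^2\tilde f\le C$. Integrating over $\lambda>0$, we obtain $\int_\BB W_{1/2}(D^2\tilde f)\sqrt h\lesssim1$. By \eqref{eq:bern}, this proves \eqref{eq:goal}.\qed

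\subsubsection{Proof of (ii)}

The image of surface measure under $p\mapsto p\cdot e$ has a density $w(t)$ proportional to $(1-t^2)^{(d-3)/2}$. Let $P_k$ be its orthonormal polynomials, and put $w_2=(1-t^2)^2w$. Since $s_{A_\tau}(p)=\tau+(p\cdot e-\tau)_+$, we have $\|\pi_ks_{A_\tau}\|_2=|c_k(\tau)|$ for $k\ge2$, where
\[
c_k(\tau)=\int_\tau^1(t-\tau)P_k(t)w(t)\,dt.
\]
The Gegenbauer equations for $P_k$ and $P_k'$ give
\[
(w_2P_k'')''=\Lambda_kwP_k,\qquad\Lambda_k=(k-1)k(k+d-2)(k+d-1).
\]
Hence $q=\Lambda_k^{-1/2}P_k''$ is the orthonormal polynomial of degree $k-2$ for $w_2$, and $c_k=\Lambda_k^{-1/2}w_2q$. With $\lambda=(d+2)/2$, the squared coefficients in the three-term recurrence for $w_2$ are
\[
\frac{j(j+2\lambda-1)}{4(j+\lambda)(j+\lambda-1)}\le\frac14.
\]
So the probability measure $q^2w_2\,dt$ on $[-1,1]$ has second moment at most $1/2$. Jensen's inequality gives $\int(1-t^2)^{(d+1)/2}q^2w_2\,dt\ge2^{-(d+1)/2}$. Therefore $\int_{-1}^1c_k^2\gtrsim\Lambda_k^{-1}\gtrsim k^{-4}$, and the claim follows because $c_k^2$ is even.\qed

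\subsection{Proof of Lemma \ref{lem:embed}}

Suppose that $\rho$ is admissible, and put $L=\rho^2$. We identify sets with their support functions, and let $\Pi$ be the convex hull of finitely many of them. For $x,z\in\Pi$ and $y=(1-t)x+tz$ with $0\le t\le1$, put $r=\rho(x,y)$ and $D=\rho(x,z)$. Comparing the minimizer $y$ with $x$ in (b) gives $(1-t)r^2+t(D-r)^2\le tD^2$, that is, $r\le2tD$. Since $\rho$ is bounded on $\Pi$, it follows that $L$ is locally Lipschitz on the relative interior of $\Pi\times\Pi$. So it is differentiable almost everywhere there.

Take interior points $y,x_0,x_1$ and put $\bar x=(x_0+x_1)/2$. For small rational $t>0$, the point $z=(y-t\bar x)/(1-t)$ is interior. For almost every triple, $L$ is differentiable at $(y,x_0)$, $(y,x_1)$, $(y,\bar x)$ and all these $(y,z)$. The laws $t\delta_{\bar x}+(1-t)\delta_z$ and $\frac t2(\delta_{x_0}+\delta_{x_1})+(1-t)\delta_z$ both have mean $y$. Subtracting their first order conditions gives
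\[
\nabla_y\{L(y,x_0)+L(y,x_1)-2L(y,\bar x)\}=0.
\]
By the Lipschitz property and continuity, the expression in braces does not depend on $y\in\Pi$, for any $x_0,x_1\in\Pi$. As $\Pi$ was arbitrary, the continuous symmetric function $\frac12\{L(A,\{0\})+L(B,\{0\})-L(A,B)\}$ is affine in $A$, and it vanishes at $A=\{0\}$. It therefore extends to a symmetric bilinear form on $\mathcal D$. The associated quadratic form equals $L(A,B)$ at $s_A-s_B$, so it is positive definite.

Conversely, let $\rho$ be continuous and induced by an inner product. The map $\Psi(A)=s_A\in\mathcal H$ is continuous and Minkowski linear. By compactness and homogeneity, $\|\Psi(A)\|_{\mathcal H}\le C_\rho\|A\|$. Fix a dense sequence in $\K$ that starts with $\{0\}$, and let $F_j$ be the first nearest point to $F$ among its first $j$ terms. Then $d_H(F_j,F)\le\|F\|$ and $d_H(F_j,F)\to0$. By linearity, $\E[\Psi(F_j)]=\Psi(\E[F_j])$. Dominated convergence on both sides gives $\E[\Psi(F)]=\Psi(\E[F])$. Hence
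\[
\mathcal Q(\nu)=\|\Psi(\nu)\|_{\mathcal H}^2-2\langle\Psi(\nu),\Psi(\E[F])\rangle_{\mathcal H}.
\]
This is (ii), and it implies that $\rho$ is admissible.\qed

\subsection{Proof of Proposition \ref{prp:main}}

\subsubsection{Proof of (i)}

Assume \eqref{eq:sum}. By Proposition \ref{prp:spec} (i), the series in \eqref{eq:da} converges uniformly on $\KR{R}\times\KR{R}$ for every $R$. So $d_a$ is finite and continuous. It is rotation invariant and induced by an inner product, and Lemma \ref{lem:embed} shows that it is admissible.

Conversely, let $\rho$ be admissible and rotation invariant. Then the inner product of Lemma \ref{lem:embed} is rotation invariant. A smooth function on $\Sp^{d-1}$ becomes a support function after adding a large constant, so $\mathcal Y_k\subset\mathcal D$. The spaces $\mathcal Y_k$ are irreducible and pairwise inequivalent real representations of $SO(d)$. By Schur's lemma they are orthogonal in $\mathcal H$, and $\|\cdot\|_{\mathcal H}^2=a_k\|\cdot\|_2^2$ on $\mathcal Y_k$ for a unique $a_k>0$. Thus $\rho(A,B)=d_a(A,B)$ whenever $s_A-s_B$ is a finite sum of harmonics.

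For general $A,B$, let $\vartheta_j$ be a random rotation with density proportional to $(d+\operatorname{tr}\vartheta)^j$. Put $A_j=\E[\vartheta_jA]$ and $B_j=\E[\vartheta_jB]$. Since $\vartheta_j\to I$ in probability, these sets converge to $A$ and $B$. The density is a polynomial, so the rotations of $s_{A_j}-s_{B_j}$ span a finite-dimensional space. Hence this function is a finite sum of harmonics. Since $\pi_k$ commutes with rotations, $\|\pi_k(s_{A_j}-s_{B_j})\|_2$ is at most $\|\pi_k(s_A-s_B)\|_2$, and it converges to that value. This bound and Fatou's lemma give
\[
\rho(A,B)=\lim_{j\to\infty}d_a(A_j,B_j)=d_a(A,B).
\]
Finally, Proposition \ref{prp:spec} (ii) gives $c_d\sum_{k\ge2}a_kk^{-4}\le\int_0^1\rho^2(A_\tau,\{0\})\,d\tau<\infty$.\qed

\subsubsection{Proof of (ii) and (iii)}

Part (ii) follows from Lemma \ref{lem:embed} (ii). Almost surely, the conditional distribution of $F$ given $X$ is integrably bounded and has Aumann expectation $\E[F|X]$. Applying (ii) to it gives the first claim in (iii). The second follows from (ii) and $\E[\E[F|X]]=\E[F]$.\qed

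\subsection{Proof of Proposition \ref{prp:haus}}

\subsubsection{Sufficiency}

If $d\le3$, choose $\beta\in(1,3/2)$. Then $H^\beta(\Sp^{d-1})$ embeds in $L^\infty$, so Corollary \ref{cor:sob} gives $\alpha=1$. Larger exponents follow because $d_H\le2$ on $\KR{1}$.

If $d\ge4$, we may assume $(d-2)/2<\alpha\le(d+1)/2$. Put $\beta=(d+1)/2-\alpha\in[0,3/2)$. Then $H^\beta$ embeds in $L^q$, where $(d-1)/q=\alpha-1$. For $A,B\in\KR{1}$ and $t=d_H(A,B)$, the $2$-Lipschitz function $|s_A-s_B|$ is at least $t/2$ on a cap of radius $t/4$. Hence $\|s_A-s_B\|_{H^\beta}\gtrsim t^{1+(d-1)/q}=t^\alpha$.

\subsubsection{Necessity}

By Lemma \ref{lem:embed}, $\rho(t\BB,\{0\})=t\rho(\BB,\{0\})$, which forces $\alpha\ge1$. This settles $d\le3$, so let $d\ge4$. Averaging $\rho^2(\vartheta A,\vartheta B)$ over $SO(d)$ preserves the lower bound, and it preserves admissibility by Lemma \ref{lem:embed}. So we may assume that $\rho=d_a$ with \eqref{eq:sum}.

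Let $A=\BB\cap e^\perp$ and $B_t=\co(A\cup\{te\})$ for $0<t<1$. In terms of the angle $\varphi$ from $e$,
\[
f_t:=s_{B_t}-s_A=(t\cos\varphi-\sin\varphi)_+,
\]
so $d_H(A,B_t)=t$ and $\|f_t\|_2^2\lesssim t^{d+1}$. The measure $\Delta_\Sp f_t$ is the sum of a density of size $O(1/\varphi)$ on the cap $\{\varphi<\arctan t\}$ and a bounded multiple of the surface measure on its boundary. The $L^2$-normalized zonal harmonic $Y_k$ satisfies $|Y_k|\lesssim\varphi^{-(d-2)/2}$ for $\varphi\le\pi/2$, uniformly in $k$ \citep[Theorem 7.32.2]{Sz75}. Therefore, for $k\ge1$,
\[
k(k+d-2)\|\pi_kf_t\|_2=\Big|\int Y_k\,d(\Delta_\Sp f_t)\Big|\lesssim\int_0^t\varphi^{(d-4)/2}\,d\varphi+t^{(d-2)/2}\lesssim t^{(d-2)/2}.
\]
Thus $t^{2-d}\|\pi_kf_t\|_2^2\lesssim(1+k)^{-4}$ for all $k\ge0$. For fixed $k$ the left side is also $O(t^3)$. By \eqref{eq:sum} and dominated convergence, $\rho(A,B_t)=o(t^{(d-2)/2})$ as $t\to0$. Hence $\alpha>(d-2)/2$.\qed

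\subsection{Proof of Proposition \ref{prp:gfr}}

Both sets of weights average to one. Expanding the squares shows that $\Psi(m_\oplus(x))$ and $\Psi(\hat m_\oplus(x))$ are the projections of
\[
b(x)=\E[w(x,X)\Psi(F)]\quad\text{and}\quad\hat b(x)=\frac1n\sum_{i=1}^n\hat w(x,X_i)\Psi(F_i)
\]
onto the compact convex set $\Psi(\KR{R})\subset\mathcal H$. Therefore $\rho(\hat m_\oplus(x),m_\oplus(x))\le\|\hat b(x)-b(x)\|_{\mathcal H}$. The sample means of $X$, $XX'$, $\Psi(F)$ and $X\otimes\Psi(F)$ are averages of independent bounded elements of Hilbert spaces, so their errors are $O_p(n^{-1/2})$. Near the population values, $\hat b(x)$ is a Lipschitz function of these means, uniformly in $|x|\le B_0$. This proves the first claim. The second follows from the embedding of $H^\beta$ in $L^\infty$.\qed

\section{Auxiliary results}\label{app:B}

In this appendix $m\ge2$, and all constants depend only on $m$. The first lemma compares an arbitrary convex function with one whose Hessian is bounded. It uses the regularization of \cite{LaLi86} and the Lipschitz truncation of \cite{AcFu84}.

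\begin{lemma}\label{lem:geom}
There is $\epsilon_0>0$ with the following property. Let $f$ be smooth and $1$-Lipschitz on $\R^m$, with $D^2f>0$. Let $h\ge0$ be continuous, and let $J$ be a $C^1$ vector field with $|J-he|\le\epsilon_0h$. Then for every $T\ge1$ there is $g\in\mathcal C_T$ such that, for all $\lambda>0$,
\[
\int_{\BB\cap\{h>\lambda^2\}}W_{1/2}(D^2f)\lesssim\frac1T+\frac1{\lambda^2}\Big(\|\dv J\|_1+\int W_{1/8}(D^2g)\,h\Big).
\]
\end{lemma}

\begin{proof}
\textbf{(Step 1) The envelope.}
Let $\Phi$ be the convex envelope of $T|x|^2/2-f$, and put $g=T|x|^2/2-\Phi\ge f$. Writing $\Phi$ as a biconjugate gives
\[
g(x)=\inf_z\Big\{\tfrac T2|x-z|^2+\sup_y\big(f(z+y)-\tfrac T2|y|^2\big)\Big\},
\]
so $g$ is convex and $1$-Lipschitz. As $g$ and $\Phi$ are both convex, both have $T$-Lipschitz gradients. In particular $g\in\mathcal C_T$.

Almost everywhere on $\{g=f\}$ we have $D^2g=D^2f$, and so $W_{1/2}(D^2f)\le W_{1/8}(D^2g)$. Markov's inequality disposes of this set. It remains to treat $O=\{g>f\}$. Put $\delta(x)=\operatorname{dist}(x,O^c)$.

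Call a unit vector $\theta$ a \emph{ruling} at $x\in O$ if $\Phi$ is affine on $\{x+s\theta:|s|\le\delta(x)/m\}$. Every $x\in O$ has a ruling. Indeed, $T|x|^2/2-f$ is continuous and superlinear. By Carath\'eodory's theorem, $x$ is then a convex combination of at most $m+1$ points of $O^c$, on whose convex hull $\Phi$ is affine. One of these points, say $x'$, has weight at least $1/(m+1)$. The hull then contains both $x'$ and $x-(x'-x)/m$.

Along a ruling, $g$ has second derivative $T$. Since $g$ is $1$-Lipschitz, it follows that $\delta\le m$. Moreover, at almost every $x\in O$, every ruling $\theta$ lies in the kernel of $D^2\Phi(x)$. Hence
\begin{equation}\label{eq:rul}
D^2g(x)\ge T\,\theta\otimes\theta.
\end{equation}

Let $S_2(H)$ be the second elementary symmetric function of the eigenvalues of $H$. It is nondecreasing on positive semidefinite matrices. Put $\Xi=S_2(D^2f+D^2g)\ge0$. For $G=f+g$ we have, in the sense of distributions,
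\[
2\Xi=\sum_{i,j}\partial_i\partial_j(\partial_iG\,\partial_jG)-\Delta|\nabla G|^2.
\]
Testing against a cutoff and using $|\nabla G|\le2$ gives
\begin{equation}\label{eq:Xi}
\int_{2\BB}\Xi\lesssim1.
\end{equation}
Also $S_2(H+T\theta\otimes\theta)=S_2(H)+T(\operatorname{tr}H-H[\theta])$. So \eqref{eq:rul} implies that, almost everywhere on $O$,
\begin{equation}\label{eq:perp}
D^2f[v]\le|v|^2\,\Xi/T\qquad\text{whenever $v$ is orthogonal to a ruling.}
\end{equation}

\medskip\noindent\textbf{(Step 2) Whitney cubes.}
Let $\eta>0$ be a small constant, fixed in Step 4. Subdivide a Whitney decomposition of $O$ to obtain axis-parallel cubes $Q$, of side $\ell=\ell(Q)$, whose doubles lie in $O$, have bounded overlap, and satisfy
\[
\eta\delta(x)/C\le\ell\le\eta\delta(x)\qquad(x\in2Q).
\]
We keep only the cubes that meet $\BB$. For small $\eta$ they lie in $2\BB$.

At a point $x_0\in O^c$, the functions $f$ and $g$ have the same tangent plane. So $f$ lies between that plane and the plane plus $T|x-x_0|^2/2$. By convexity, $|\nabla f(x)-\nabla f(x_0)|\le2T|x-x_0|$. Choosing $x_0$ nearest to $Q$ gives
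\begin{equation}\label{eq:osc}
\operatorname{osc}_Q\nabla f\le\min(2,\,CT\ell/\eta).
\end{equation}
By \eqref{eq:Xi} and bounded overlap, it suffices to prove for each $Q$ that
\begin{equation}\label{eq:cube}
\int_{Q\cap\{h>\lambda^2\}}W_{1/2}(D^2f)\lesssim\frac1T\int_Q\Xi+\frac1{\lambda^2}\int_{2Q}\big(|\dv J|+W_{1/8}(D^2g)h\big).
\end{equation}
The next three steps cover all cases.

\medskip\noindent\textbf{(Step 3) All rulings at points of $2Q$ satisfy $|\theta\cdot e|\le1/2$.}
The vector $v=e-(\theta\cdot e)\theta$ is orthogonal to $\theta$, and satisfies $|v|\le1$ and $|v-e|\le1/2$. So \eqref{eq:perp} gives $W_{1/2}(D^2f)\le\Xi/T$ almost everywhere on $Q$.

\medskip\noindent\textbf{(Step 4) There are rulings $\theta,\theta'$ at points of $2Q$ with $|\theta\cdot e|>1/2$ and $|\theta'\cdot e|<1/4$.}
The segment belonging to $\theta$ has half-length at least $\ell/(m\eta)$. Subtract from $\Phi$ its tangent plane at the midpoint. The resulting function $\Phi_1\ge0$ vanishes on the segment, and so does its gradient.

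For $x\in Q$ and $|s|\le\ell/(m\eta)$, the point $x+s\theta$ is within distance $2\sqrt m\,\ell$ of the segment. Hence $0\le\Phi_1(x+s\theta)\le2mT\ell^2$. Convexity in $s$ gives $|\partial_\theta\Phi_1|\le2m^2\eta T\ell$ on $Q$. By the divergence theorem, $\int_QD^2\Phi[\theta]\le C\eta T|Q|$. The same holds for $\theta'$, with $C$ independent of $\eta$.

Since $|\theta\pm\theta'|\ge1/4$, Markov's inequality shows that, on at least half of $Q$, we have $D^2\Phi[v]\le C\eta T|v|^2$ for all $v$ in the plane spanned by $\theta$ and $\theta'$. Fix $\eta$ with $C\eta\le1/2$. On that half of $Q$, the matrix $D^2g=TI-D^2\Phi$ has two eigenvalues of size at least $T/2$, so $\Xi\ge T^2/4$. With \eqref{eq:osc}, we obtain
\[
\int_QW_{1/2}(D^2f)\le\int_Q\partial_1^2f\lesssim T|Q|\lesssim\frac1T\int_Q\Xi.
\]

\medskip\noindent\textbf{(Step 5) All rulings at points of $2Q$ satisfy $|\theta\cdot e|\ge1/4$.}
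By \eqref{eq:rul},
\begin{equation}\label{eq:low}
W_{1/8}(D^2g)\ge T/64\quad\text{almost everywhere on }2Q.
\end{equation}
Write $x=(t,y)\in\R\times\R^{m-1}$, $Q=I\times Q'$ and $b=|\nabla_y\partial_tf|$. We first show that
\begin{equation}\label{eq:steep}
b\,\one\{b>8\partial_t^2f\}\le9\,\Xi/T\quad\text{almost everywhere on }Q.
\end{equation}
Put $H=D^2f$ and suppose $b>8H[e]$. Choose a unit vector $z\perp e$ with $e'Hz=b$. For a ruling $\theta$, let $v=z-\frac{\theta\cdot z}{\theta\cdot e}e$. Then $v\perp\theta$, $|v|^2\le17$ and $e'Hv\ge b-4H[e]\ge b/2$. The Cauchy--Schwarz inequality and \eqref{eq:perp} give $b^2/4\le H[e]H[v]\le(b/8)\cdot17\,\Xi/T$. This proves \eqref{eq:steep}.

For $p$ in the interval $V=\partial_tf(Q)$ and $y\in Q'$, let $\tau_p(y)$ minimize $t\mapsto f(t,y)-pt$ over the closed interval $I$. Since $\partial_t^2f$ has a positive lower bound on $Q$, the function $\tau_p$ is Lipschitz. Its gradient is $-\nabla_y\partial_tf/\partial_t^2f$ where $\tau_p$ lies in the interior $I^\circ$, and it is zero almost everywhere else. The substitution $p=\partial_tf(t,y)$ shows that, for Borel $\zeta\ge0$,
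\begin{equation}\label{eq:slice}
\int_Q\zeta\,\partial_t^2f=\int_V\int_{Q'}\zeta(\tau_p(y),y)\,\one\{\tau_p(y)\in I^\circ\}\,dy\,dp.
\end{equation}

Let $M$ be the Hardy--Littlewood maximal function of $\one_{Q'}|\nabla\tau_p|$. We use the standard inequality $|\tau_p(y)-\tau_p(y')|\le C|y-y'|(M(y)+M(y'))$ for $y,y'\in Q'$. It shows that, on $Q'\cap\{M\le16\}$, the function $\tau_p$ agrees with a $C_1$-Lipschitz function $\tilde\tau$ on $\R^{m-1}$, where $C_1$ depends only on $m$. The weak type maximal inequality gives
\[
|\{M>16\}|\lesssim\int_{\{|\nabla\tau_p|>8\}}|\nabla\tau_p|.
\]
Set $\epsilon_0=1/(2+2C_1)$, so that $J\cdot(1,-\nabla\tilde\tau)\ge h/2$. Let $\chi$ be a cutoff with values in $[0,1]$, equal to $1$ on $Q$ and supported in $2Q$, with $|\nabla\chi|\lesssim1/\ell$. The divergence theorem for $\chi J$ on $\{t<\tilde\tau(y)\}$ gives
\[
\int(\chi h)(\tilde\tau(y),y)\,dy\lesssim\int_{2Q}\big(h/\ell+|\dv J|\big).
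\]
Combining the last two displays with Markov's inequality, we get
\[
\big|\{y\in Q':h(\tau_p(y),y)>\lambda^2\}\big|\lesssim\int_{\{|\nabla\tau_p|>8\}}|\nabla\tau_p|+\frac1{\lambda^2}\int_{2Q}\big(h/\ell+|\dv J|\big).
\]
Integrate over $p\in V$, and recall from \eqref{eq:osc} that $|V|\lesssim\min(1,T\ell)$. Using \eqref{eq:slice} on both sides, we obtain
\[
\int_{Q\cap\{h>\lambda^2\}}\partial_t^2f\lesssim\int_Qb\,\one\{b>8\partial_t^2f\}+\frac1{\lambda^2}\int_{2Q}\big(Th+|\dv J|\big).
\]
Since $W_{1/2}(D^2f)\le\partial_t^2f$, the bounds \eqref{eq:low} and \eqref{eq:steep} now give \eqref{eq:cube}.
\end{proof}

The second lemma says that an approximate solution of the Helmholtz equation cannot concentrate on a set that is sparse at all scales. We rely on the following published estimate. Let $\mu$ be a nonnegative measure on the unit ball of $\R^m$ with $\mu(B(x,r))\le\Lambda r^{m-1}$ for all $x$ and $r$. Then, for every $0<\beta<m-2+\frac1{m(m-1)}$,
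\begin{equation}\label{eq:LR}
\int_{\Sp^{m-1}}|\hat\mu(R\theta)|^2\,d\theta\le C_{m,\beta}\,\Lambda\,\mu(\R^m)\,R^{-\beta}\qquad(R>0).
\end{equation}
For $m=2$ this is due to \cite{Ma87}. For $m\ge3$ it is the case $\alpha=m-1$ of the decay exponent $\alpha-1+\frac{(m-\alpha)^2}{(m-1)(2m-\alpha-1)}$ that \cite{LuRo19} prove for $\alpha$-dimensional measures. The range $R\le1$ is trivial. The passage from \eqref{eq:LR} to a weighted estimate is a known duality argument; compare \cite{Wo99}.

\begin{lemma}\label{lem:frac}
Let $\kappa=1/(2m^2)$ and $N,\Gamma\ge1$. Let $\sigma:\R^m\to[0,1]$ be measurable and supported in a ball of radius $N$, with $\int_{B(x,s)}\sigma\le\Gamma s^{m-1}$ for all $x$ and $s$. Then, for every $v\in C_c^\infty(\R^m)$,
\[
\int\sigma|v|^2\lesssim\Gamma N^{-\kappa}\big(\|v\|_\infty+\|v\|_2+N\|(\Delta+1)v\|_2\big)^2.
\]
\end{lemma}

\begin{proof}
Normalize the bracket to be $1$. Let $b$ be a measurable complex function with $|b|\le1$. Split $b\sigma$ into four nonnegative parts, and push each forward to the unit ball by a translation and a dilation. Then \eqref{eq:LR}, with $\Lambda=\Gamma N^{m-1}$ and $\beta=m-2+2\kappa$, gives
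\[
\int_{\Sp^{m-1}}|\widehat{b\sigma}(r\theta)|^2\,d\theta\lesssim\Gamma N^{1-2\kappa}\|b\sigma\|_1\qquad(1/2\le r\le2).
\]
We use this on the annulus $1/2\le|\xi|\le2$, and the bound $\|b\sigma\|_2^2\le\|b\sigma\|_1$ off it. By Plancherel's theorem and the Cauchy--Schwarz inequality,
\[
\Big|\int vb\sigma\Big|^2\lesssim\int\frac{|\widehat{b\sigma}(\xi)|^2}{\big(1+N\big||\xi|^2-1\big|\big)^2}\,d\xi\lesssim(\Gamma N^{-2\kappa}+N^{-2})\|b\sigma\|_1.
\]
The choice $b=(\bar v/|v|)\one\{|v|>\lambda\}$ yields $\lambda^2\int_{\{|v|>\lambda\}}\sigma\lesssim\Gamma N^{-2\kappa}$. Sum this over dyadic $\lambda\in[N^{-m}/2,1]$. The set $\{|v|\le N^{-m}\}$ contributes $O(N^{-m})$ to $\int\sigma|v|^2$. Therefore $\int\sigma|v|^2\lesssim\Gamma N^{-2\kappa}\log(2N)\lesssim\Gamma N^{-\kappa}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abernethy and Frongillo(2012)]{AbFr12}
Abernethy, J. D. and Frongillo, R. M. (2012). A characterization of scoring rules for linear properties. \emph{Proceedings of the 25th Annual Conference on Learning Theory}, 27.1--27.13.

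\bibitem[Acerbi and Fusco(1984)]{AcFu84}
Acerbi, E. and Fusco, N. (1984). Semicontinuity problems in the calculus of variations. \emph{Arch. Rational Mech. Anal.}, 86, 125--145.

\bibitem[Aumann(1965)]{Au65}
Aumann, R. J. (1965). Integrals of set-valued functions. \emph{J. Math. Anal. Appl.}, 12, 1--12.

\bibitem[Banerjee et~al.(2005)]{BaGuWa05}
Banerjee, A., Guo, X. and Wang, H. (2005). On the optimality of conditional expectation as a Bregman predictor. \emph{IEEE Trans. Inform. Theory}, 51, 2664--2669.

\bibitem[Beresteanu and Molinari(2008)]{BeMo08}
Beresteanu, A. and Molinari, F. (2008). Asymptotic properties for a class of partially identified models. \emph{Econometrica}, 76, 763--814.

\bibitem[Boissonnat et~al.(2010)]{BoNiNo10}
Boissonnat, J.-D., Nielsen, F. and Nock, R. (2010). Bregman Voronoi diagrams. \emph{Discrete Comput. Geom.}, 44, 281--307.

\bibitem[Brandolini et~al.(2003)]{BHI03}
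Brandolini, L., Hofmann, S. and Iosevich, A. (2003). Sharp rate of average decay of the Fourier transform of a bounded set. \emph{Geom. Funct. Anal.}, 13, 671--680.

\bibitem[Fr\'echet(1948)]{Fr48}
Fr\'echet, M. (1948). Les \'el\'ements al\'eatoires de nature quelconque dans un espace distanci\'e. \emph{Ann. Inst. H. Poincar\'e}, 10, 215--310.

\bibitem[Heskes(2025)]{He25}
Heskes, T. (2025). Bias-variance decompositions: the exclusive privilege of Bregman divergences. arXiv:2501.18581.

\bibitem[K\"orner(1997)]{Ko97}
K\"orner, R. (1997). On the variance of fuzzy random variables. \emph{Fuzzy Sets and Systems}, 92, 83--93.

\bibitem[K\"orner and N\"ather(2002)]{KoNa02}
K\"orner, R. and N\"ather, W. (2002). On the variance of random fuzzy variables. In \emph{Statistical Modeling, Analysis and Management of Fuzzy Data}. Physica-Verlag.

\bibitem[Kurisu et~al.(2025)]{KOO25}
Kurisu, D., Okamoto, Y. and Otsu, T. (2025). Random sets from the perspective of metric statistics. arXiv:2511.13440.

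\bibitem[Lasry and Lions(1986)]{LaLi86}
Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55, 257--266.

\bibitem[Luc\`a and Rogers(2019)]{LuRo19}
Luc\`a, R. and Rogers, K. M. (2019). Average decay of the Fourier transform of measures with applications. \emph{J. Eur. Math. Soc.}, 21, 465--506. arXiv:1503.00105.

\bibitem[Mattila(1987)]{Ma87}
Mattila, P. (1987). Spherical averages of Fourier transforms of measures with finite energy; dimension of intersections and distance sets. \emph{Mathematika}, 34, 207--228.

\bibitem[Molchanov(2005)]{Mo05}
Molchanov, I. (2005). \emph{Theory of Random Sets}. Springer.

\bibitem[Morawetz(1968)]{Mor68}
Morawetz, C. S. (1968). Time decay for the nonlinear Klein--Gordon equation. \emph{Proc. Roy. Soc. London Ser. A}, 306, 291--296.

\bibitem[Petersen and M\"uller(2019)]{PeMu19}
Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann. Statist.}, 47, 691--719.

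\bibitem[Sinova et~al.(2016)]{Si16}
Sinova, B., de la Rosa de S\'aa, S., Casals, M. R., Gil, M. \'A. and Salas, A. (2016). The mean square error of a random fuzzy vector based on the support function and the Steiner point. \emph{Fuzzy Sets and Systems}, 292.

\bibitem[Szeg\H{o}(1975)]{Sz75}
Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society.

\bibitem[Tsuchida and Nielsen(2026)]{TsNi26}
Tsuchida, R. and Nielsen, F. (2026). Generalising maximum mean discrepancy: kernelised functional Bregman divergences. arXiv:2604.24047.

\bibitem[Vitale(1985)]{Vi85}
Vitale, R. A. (1985). $L_p$ metrics for compact, convex sets. \emph{J. Approx. Theory}, 45, 280--287.

\bibitem[Wolff(1999)]{Wo99}
Wolff, T. (1999). Decay of circular means of Fourier transforms of measures. \emph{Int. Math. Res. Not.}, 1999(10), 547--567.

\end{thebibliography}

\end{document}
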